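# On the optimal rate of convergence of convolutional neural network classifiers for noisy images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Image classification is studied in the generalized hierarchical max-pooling model, under the additional assumption that every pixel contains some noise. The minimax rate of convergence of the excess misclassification risk is determined, up to subpolynomial factors, as a function of the sample size, the image size and the noise level. It is attained by convolutional neural networks. The known bounds for this model do not improve with the number of pixels, whereas the optimal rate for noisy images does. As the image grows, the term $n^{-p/(2p+4)}$ descends a staircase with steps at $n^{-p/(2p+3)}$, $n^{-p/(2p+2)}$, $n^{-p/(2p+1)}$ and $n^{-1/2}$. The upper bound rests on an inequality between packing numbers and volumes of superlevel sets of smooth functions.

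## 1 Introduction

### 1.1 Scope of this article

Kohler, Krzyżak and Walter (2020) proposed a model in which the class probability of an image is obtained by scoring all of its subwindows and keeping the largest scores. They proved a rate of convergence for convolutional neural networks in which the number of pixels enters only through a logarithm. In this sense a large image does almost no harm.

We ask whether a large image helps. Suppose that the pixels are noisy. Then some of the many windows get a high score by chance, so low scores never survive the maximum and need not be learned. On the other hand, the set of windows with high scores is unknown, and it can be thin and scattered although its volume is small. This article determines how much can be gained.

### 1.2 Image classification

An image is an element of $[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$. Let $\mathbf X$ be a random image with label $Y\in\{0,1\}$ and a posteriori probability $\eta(\mathbf x)=\mathbf P\{Y=1\mid \mathbf X=\mathbf x\}$. A classifier $f_n$ is constructed from $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$. We compare it with the Bayes classifier $f^*=\mathbb I_{\{\eta>1/2\}}$ through the excess risk

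$$
\mathcal E(f_n)=\mathbf P\{f_n(\mathbf X)\ne Y\}-\mathbf P\{f^*(\mathbf X)\ne Y\}
=\mathbf E\int|2\eta-1|\,\mathbb I_{\{f_n\neq f^*\}}\,d\mathbf P_{\mathbf X}.
$$

### 1.3 Plug-in classifiers

An estimate $\eta_n$ of $\eta$ yields the classifier $f_n=\mathbb I_{\{\eta_n\ge1/2\}}$. Truncation of $\eta_n$ by $T_1z=\max\{-1,\min\{1,z\}\}$ leaves $f_n$ unchanged. Hence Theorem 1.1 in Györfi et al. (2002) gives

$$
\mathcal E(f_n)\le 2\Big(\mathbf E\int|T_1\eta_n-\eta|^2\,d\mathbf P_{\mathbf X}\Big)^{1/2}.\tag{1}
$$

### 1.4 A hierarchical max-pooling model for noisy images

Fix $l\in\mathbb N$ with $2^l\le\min\{d_1,d_2\}$. A *window* $W$ is a square of $2^l\times2^l$ adjacent pixels of the image. We set

$$D=4^l$$

and write $\mathbf x_W\in[0,1]^D$ for the grey values in $W$. A function is $(p,C)$-smooth if its partial derivatives of order $q=\lceil p\rceil-1$ exist and are Hölder continuous with exponent $p-q$ and constant $C$. The following model is due to Kohler, Krzyżak and Walter (2020).

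**Definition 1.** Let $p_1,p_2\ge1$, $C>0$ and $d^*\in\mathbb N$. Call any $(p_1,C)$-smooth function $\mathbb R^4\to[0,1]$ a *node function*.

**a)** A *hierarchical function of level* $1$ is a node function applied to the pixels of a $2\times2$ square. A hierarchical function of level $k>1$ is a node function applied to four hierarchical functions of level $k-1$, one for each quadrant of a $2^k\times2^k$ square.

**b)** $\eta$ satisfies a *generalized hierarchical max-pooling model of order $d^*$ and level $l$* if

$$
\eta(\mathbf x)=g(m_1(\mathbf x),\dots,m_{d^*}(\mathbf x)),\qquad m_a(\mathbf x)=\max_W f^{(a)}(\mathbf x_W),
$$

where the $f^{(a)}$ are hierarchical of level $l$ and $g:\mathbb R^{d^*}\to[0,1]$ is $(p_2,C)$-smooth.

We add one assumption on the distribution of the image.

**Definition 2.** $\mathbf X$ has *noise level at least* $\delta\in[0,1]$ if, for every pixel $u$ and every Borel set $A\subseteq[0,1]$,

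$$
\mathbf P\{X_u\in A\mid (X_{u'})_{u'\ne u}\}\ge\delta\,\lambda_1(A)\quad\text{a.s.},
$$

where $\lambda_1$ is the Lebesgue measure. The class $\mathcal C_\delta$ consists of all distributions of $(\mathbf X,Y)$ for which this holds and $\eta$ satisfies Definition 1 b).

The pixels need not be independent or identically distributed. For example, take any random image and replace each pixel independently, with probability $\delta$, by a uniform grey value. Adding independent Gaussian noise and clipping to $[0,1]$ also gives a positive noise level. For $\delta=0$ there is no restriction, and for $\delta=1$ the pixels are independent and uniform.

### 1.5 Main results

We show that the image size and the noise level enter the minimax rate for $\mathcal C_\delta$ through the single number

$$
\nu=\max\{1,\ \delta^D d_1d_2\}.
$$

In the first example above, $\delta^Dd_1d_2$ is roughly the expected number of windows that consist of noise only. Put $\theta=\min\{1,2/p_1\}$ and

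$$
\epsilon_r=\min\Big\{n^{-\frac{p_1}{2p_1+r}},\ (n\nu^{\theta})^{-\frac{p_1}{2p_1+r+p_1\theta(D-r)}}\Big\}\quad(r=1,\dots,4),
\qquad
\epsilon_*=\big(n\nu^{d^*/D}\big)^{-\frac{p_2}{2p_2+d^*}}.
$$

Up to subpolynomial factors, the minimax rate is

$$
\rho(n,\nu)=\max\{n^{-1/2},\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4,\epsilon_*\}.\tag{2}
$$

Theorem 1 shows that a least squares convolutional network attains this rate, and Theorem 2 shows that no classifier is faster. For $\nu=1$, (2) is the rate of Kohler, Krzyżak and Walter (2020). For large $\nu$ it is smaller by a power of $n$.

### 1.6 Discussion of related results

The closest work is Kohler, Krzyżak and Walter (2020), from which we take the model, the networks and a bound on their covering numbers. Their analysis was extended to the cross-entropy loss by Kohler and Langer (2020), to local pooling by Walter (2021), and to rotated objects by Kohler and Walter (2022). These articles do not exploit randomness of the pixels.

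Langer and Schmidt-Hieber (2022) study a deformation model in which more pixels make classification easier. There the cause is a better resolution of the object, while here the window size is fixed. Max-pooling is also a form of multiple instance learning, for which Sabato and Tishby (2012) proved distribution-free bounds that grow polylogarithmically with the number of instances. We know of no published minimax rate for a maximum of smooth functions that improves with the number of instances.

Sets on which a smooth function is nearly maximal also govern noisy global optimization. Wang, Balakrishnan and Singh (2018) assume, in their condition (A2), that the covering numbers of such sets are controlled linearly by their volumes. Our least favourable functions violate this condition, and Lemma 4 replaces it by an inequality that needs smoothness only. The proof uses Yomdin's idea of studying smooth functions through the semialgebraic geometry of their Taylor polynomials, and a counting argument of Vitushkin. See Yomdin and Comte (2004) for both.

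Networks that adapt to a support with small covering numbers were analyzed by Nakada and Imaizumi (2020). In our setting the support of $\mathbf X$ is the whole cube as soon as $\delta>0$. Our networks combine the local Taylor approximation of Yarotsky (2017) with the memorization scheme of Vardi, Yehudai and Shamir (2022), which builds on the bit extraction of Bartlett, Maiorov and Meir (1998). The lower bound uses Assouad's method, cf. Audibert and Tsybakov (2007) for its use in classification.

### 1.7 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\sigma(x)=\max\{x,0\}$. The Lebesgue measure on $\mathbb R^k$ is $\lambda_k$, and $\lambda_0$ is the counting measure. The letter $c$ denotes positive constants that may change at each occurrence. They depend only on $l,d^*,p_1,p_2,C$, and in Lemmas 2–6 only on $k,p,C$.

Points are *$h$-separated* if their pairwise distances in $\|\cdot\|_\infty$ are at least $h$. For bounded $A\subseteq\mathbb R^k$, the packing number $\mathcal P(A,h)$ is the largest size of an $h$-separated subset of $A$. It agrees, up to a factor $2^k$, with the number of closed cubes that meet $A$ in any grid of mesh $h$. In particular $\mathcal P(A,h)\le c(h'/h)^k\mathcal P(A,h')$ for $h\le h'$.

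$\mathcal H_k(p,C)$ is the set of $(p,C)$-smooth functions on $[0,1]^k$ whose derivatives of orders $0,\dots,q$ are bounded by $C$. For such $f$, sets like $\{f\ge t\}$ are subsets of $[0,1]^k$.

### 1.8 Outline of the paper

Section 2 introduces the classifier, Section 3 states and discusses the two theorems, and Section 4 contains the proofs.

## 2 Convolutional neural network image classifiers

We use the networks of Kohler, Krzyżak and Walter (2020) with all filter sizes equal to $2^l$. A convolutional network with $L$ layers and $k$ channels starts from the single channel $o^{(0)}_{(i,j),1}=x_{i,j}$ and computes

$$
o^{(r)}_{(i,j),s}=\sigma\Big(\sum_{s'}\sum_{t_1,t_2=0}^{2^l-1}w^{(r)}_{t_1,t_2,s',s}\,o^{(r-1)}_{(i+t_1,j+t_2),s'}+w^{(r)}_s\Big)
\qquad(1\le r\le L,\ 1\le s\le k).
$$

Values at positions outside the image are zero. The output is

$$
\max\Big\{\sum_{s=1}^k w_s\,o^{(L)}_{(i,j),s}\ :\ 1\le i\le d_1-2^l+1,\ 1\le j\le d_2-2^l+1\Big\}.
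$$

The class $\mathcal F(L,k)$ is obtained by feeding $d^*$ such outputs into a fully connected ReLU network with $L$ hidden layers of $k$ neurons. We define

$$
\eta_n=\arg\min_{f\in\mathcal F(L,k)}\frac1n\sum_{i=1}^n|Y_i-f(\mathbf X_i)|^2,\qquad f_n=\mathbb I_{\{\eta_n\ge1/2\}},\tag{3}
$$

where the minimum is, as usual, assumed to exist.

Suppose that all layers after the first use only the filter entries with $t_1=t_2=0$. Then the network applies one feedforward network to every window, and a constant channel can supply its output bias. Hence $\mathcal F(L,k)$ contains every function

$$
\mathbf x\mapsto\bar g\Big(\max_W\bar f^{(1)}(\mathbf x_W),\dots,\max_W\bar f^{(d^*)}(\mathbf x_W)\Big)\tag{4}
$$

in which $\bar g$ and the $\bar f^{(a)}$ are feedforward networks of depth $L$ and width less than $k$.

## 3 Main results

Set $\zeta_n=\log n$ if $p_1\le2$, and $\zeta_n=\exp(\sqrt{\log n})$ if $p_1>2$. Every fixed power of $\zeta_n$ is $n^{o(1)}$.

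**Theorem 1.** *Let $n\ge3$, $d_1,d_2\ge2^l$ and $\delta\in[0,1]$. Define $f_n$ by (3) with*

$$
L=\big\lceil\zeta_n^{c_1}\sqrt n\,\rho(n,\nu)\big\rceil\quad\text{and}\quad k=c_2,
$$

*where $c_1>0$ and $c_2\in\mathbb N$ are sufficiently large. Then, for every distribution in $\mathcal C_\delta$,*

$$
\mathcal E(f_n)\le2\Big(\mathbf E\int|T_1\eta_n-\eta|^2d\mathbf P_{\mathbf X}\Big)^{1/2}\le\zeta_n^{c_3}\sqrt{\log(d_1d_2)}\;\rho(n,\nu).
$$

*The constants $c_1,c_2,c_3$ do not depend on $n$, $d_1$, $d_2$ or $\delta$.*

**Theorem 2.** *Let $n\ge1$, $d_1,d_2\ge2^l$, $d_1d_2\ge32D^2d^*$ and $\delta\in[0,1]$. Then every classifier $f_n$ satisfies*

$$
\sup_{\mathcal C_\delta}\mathcal E(f_n)\ge c_4\,\rho(n,\nu),
$$

*where $c_4>0$ does not depend on $n$, $d_1$, $d_2$ or $\delta$. This holds already for one known distribution of $\mathbf X$ with independent and identically distributed pixels.*

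**Remark 1.** Let $\nu=n^\gamma$ and $a_r=p_1/(2p_1+r)$, and consider (2) without the term $\epsilon_*$. This part of the rate equals

- $n^{-a_4}$ for $0\le\gamma\le(D-4)a_4$;
- $n^{-a_r}$ for $\big(D-r-1+\frac1{\min\{p_1,2\}}\big)a_r\le\gamma\le(D-r)a_r$ and $r=3,2,1$;
- $n^{-1/2}$ for $\gamma\ge\frac12\big(D-1+\frac1{\min\{p_1,2\}}\big)$.

Between these steps the exponent is linear in $\gamma$. For $l=d^*=1$ and $p_1=p_2=2$ the term $\epsilon_*$ is negligible, and the steps are as follows.

| $\gamma$ | $0$ | $[1/7,2/7]$ | $[1/2,2/3]$ | $[1,6/5]$ | $[7/4,\infty)$ |
|---|---|---|---|---|---|
| $\rho$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |

On step $r$, the hardest problems are those in which the best window has $D-r$ almost black or almost white pixels.

**Remark 2.** For $l=1$ the gain starts at once, because $\epsilon_4=(n\nu^{\theta})^{-p_1/(2p_1+4)}$. As long as this term dominates, the sample size is in effect multiplied by $\nu$ if $p_1\le2$, but only by $\nu^{2/p_1}$ if $p_1>2$. For $l\ge2$ the term $n^{-p_1/(2p_1+4)}$ persists over a polynomial range of image sizes, even for independent uniform pixels.

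The term $\epsilon_*$ improves at once at every level. It is a weighted geometric mean of $n^{-1/2}$ and $\nu^{-p_2/D}$. So for $\gamma>0$ the exponent of the rate stays bounded away from zero however large the order $d^*$ is.

**Remark 3.** By (1), Theorem 2 gives the lower bound $c\,\rho(n,\nu)^2$ for the expected $L_2$ error of any estimate of $\eta$. The case $\delta=0$ is the lower bound conjectured in Remark 3 of Kohler, Krzyżak and Walter (2020), for images with at least $32D^2d^*$ pixels.

**Remark 4.** The model is imposed on the a posteriori probability of the observed image. The theorems therefore do not recommend adding noise to labelled images, which would change $\eta$. Noise also forces $\eta(\mathbf X)$ to lie, with high probability, within about $\nu^{-1/D}$ of a constant. This alone does not explain (2): at $\gamma=1$ in the table it gives $n^{-1/4}$, whereas the optimal rate is $n^{-2/5}$.

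**Remark 5.** For $p_1\le2$ the two bounds differ by logarithmic factors. For $p_1>2$ they determine the exponent of the rate, but we do not prove that the gap is logarithmic. If $\delta$ is unknown, $L$ can be selected by splitting the sample, cf. Theorem 7.1 in Györfi et al. (2002).

## 4 Proofs

### 4.1 Auxiliary results

**Lemma 1.** *For $n\ge3$ the estimate (3) satisfies*

$$
\mathbf E\int|T_1\eta_n-\eta|^2d\mathbf P_{\mathbf X}\le c\,\frac{(\log n)^3L^2\log(Ld_1d_2)}{n}+2\inf_{f\in\mathcal F(L,k)}\int|f-\eta|^2d\mathbf P_{\mathbf X},
$$

*where $c$ depends only on $k$, $l$ and $d^*$.*

**Proof.** Combine Lemmas 2 and 7 in Kohler, Krzyżak and Walter (2020). The truncation level there is larger than $1$. Since $0\le\eta\le1$, lowering it to $1$ does not increase the error. $\square$

We also need standard facts on semialgebraic sets. A set has *bounded complexity* if it is a Boolean combination of at most $c$ polynomial inequalities of degree at most $c$. The coefficients are arbitrary. A map has bounded complexity if its graph has. The following statements are obtained from van den Dries (1998, Chapters 2, 3, 6 and 7) by treating the coefficients as parameters.

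- **(S1)** A set defined from sets of bounded complexity by a fixed first-order formula, with arbitrary real parameters, has bounded complexity.
- **(S2)** A set of bounded complexity has at most $c$ connected components.
- **(S3)** If $B$ has bounded complexity and $\pi$ is a coordinate projection, then $\pi:B\to\pi(B)$ has a right inverse of bounded complexity.
- **(S4)** A map of bounded complexity on $A\subseteq\mathbb R^j$ is twice continuously differentiable on an open set $A_0\subseteq A$ of bounded complexity with $\lambda_j(A\setminus A_0)=0$.

### 4.2 A bound on the packing number of superlevel sets

The aim of this subsection is Lemma 4. We first show that a truncated polynomial, however large its coefficients are, has controlled second differences in $j$ directions outside a set that is essentially $(j-1)$-dimensional.

**Lemma 2.** *Let $P$ be a polynomial of degree at most $q$ on $\mathbb R^k$ and let $\varphi=T_1P$. Let $M\ge c$ be an integer, $\mu=M^{2k+1}$ and $0<s\le1/\mu$. Call $x\in[0,1]^k$ $j$-regular if there is a $j$-dimensional linear subspace $V$ such that for every $u\in V$ with $\|u\|\le s$ there are $y_+,y_-\in[0,1]^k$ with*

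$$
\|y_\pm-(x\pm u)\|\le\mu s^2\quad\text{and}\quad\varphi(y_+)+\varphi(y_-)\ge2\varphi(x)-\mu s^2.\tag{5}
$$

*Then, for $j=1,\dots,k$, the set $B_j$ of points of $[0,1]^k$ that are not $j$-regular satisfies $\mathcal P(B_j,1/M)\le cM^{j-1}$.*

**Proof.** By (S1), the complexity of $B=B_j$ is bounded independently of $P$, $M$ and $s$. Let $\pi_J$ be the projection onto the coordinates in $J\subseteq\{1,\dots,k\}$.

*In the first step* we show that $\lambda_j(\pi_JB)\le M^{-k}$ whenever $|J|=j$. Assume the contrary. By (S3) and (S4) there are an open set $A_0\subseteq\pi_JB$ with $\lambda_j(A_0)>M^{-k}$ and a map $\gamma:A_0\to B$ with $\pi_J\circ\gamma=\mathrm{id}$, such that

$$\Gamma=(\gamma,\varphi\circ\gamma):A_0\to[-1,1]^{k+1}$$

has bounded complexity and is twice continuously differentiable.

Let $\psi$ be any continuously differentiable function of bounded complexity on an open set $A\subseteq[0,1]^j$. By (S1) and (S2), a line parallel to the $i$-th axis meets $\{\partial_i\psi>0\}$ and $\{\partial_i\psi<0\}$ in at most $c$ intervals. Therefore

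$$\int_A|\partial_i\psi|\,d\lambda_j\le c\,\sup_A|\psi|.$$

Apply this bound and Markov's inequality to the components of $\Gamma$. All their first derivatives are less than $cM^k$ in absolute value on an open set $A_1\subseteq A_0$ with $\lambda_j(A_0\setminus A_1)\le M^{-k}/4$. Now apply the same argument to these derivatives on $A_1$. All second derivatives are less than $cM^{2k}$ in absolute value on a set $A_2\subseteq A_1$ of bounded complexity with $\lambda_j(A_2)\ge M^{-k}/2$.

Let $e_i$ be the $i$-th unit vector. By (S2), replacing a set $A\subseteq[0,1]^j$ of bounded complexity by $\{a:a+[-\tau,\tau]e_i\subseteq A\}$ removes measure at most $c\tau$. We do this for $i=1,\dots,j$ in turn and find that $A_2$ contains a cube $a+[-\tau,\tau]^j$ with $\tau=M^{-k}/c\ge s$.

Put $x=\gamma(a)$ and let $V$ be the range of the Jacobian $\gamma'(a)$. Since $\pi_J\gamma'(a)$ is the identity, $V$ has dimension $j$ and every $u\in V$ equals $\gamma'(a)\pi_Ju$. By Taylor's formula the points $y_\pm=\gamma(a\pm\pi_Ju)$ satisfy (5), because $cM^{2k}\le\mu$. So $x$ is $j$-regular, which contradicts $x\in B$.

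*In the second step* we count cubes. Shift the grid of mesh $1/M$ by a uniform random vector. If a closed grid cube meets $B$, choose a face $F$ of minimal dimension that meets $B$, where the cube itself counts as a face. Let $E$ be the affine hull of $F$. The relative boundary of $F$ misses $B$, so $F$ contains a connected component of $B\cap E$. Each such component lies in at most $2^k$ cubes. By (S2), the number of cubes meeting $B$ is thus at most $c$ times the number of grid planes $E$, of all dimensions, that meet $B$.

The expected number of these planes on which exactly the coordinates in $J$ are constant is $M^{|J|}\lambda_{|J|}(\pi_JB)$. This is at most $M^{j-1}$ if $|J|<j$, and by the first step it is at most $1$ if $|J|\ge j$. Hence for some shift at most $cM^{j-1}$ cubes meet $B$. $\square$

The next lemma compares two scales. A set that looks $j$-dimensional at scale $\epsilon^{1/p}$ looks at least $j$-dimensional at the finer scale $\epsilon^{1/2}$ once the level is lowered by $\epsilon$.

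**Lemma 3.** *Let $p>2$, $f\in\mathcal H_k(p,C)$ and $0<\epsilon\le1/2$. Then*

$$
\mathcal P\big(\{f\ge\epsilon\},\epsilon^{1/p}\big)^{p/2}\le e^{c\sqrt{\log(1/\epsilon)}}\;\mathcal P\big(\{f\ge0\},\epsilon^{1/2}\big).
$$

**Proof.** We may assume that $\epsilon$ is smaller than any given constant. Otherwise the left side is bounded, and it vanishes if the right side does. Put

$$M=\big\lceil e^{\sqrt{\log(1/\epsilon)}}\big\rceil,\qquad\mu=M^{2k+1},\qquad\Lambda=M^{p/2-1}.$$

Then $M$ is large and $\Lambda\ge3$. Let $m$ be the largest integer with $M^{mp}\epsilon\le1$, so that $1\le m\le\sqrt{\log(1/\epsilon)}\le M$. For $i=0,\dots,m$ define

$$
s_i=\frac{\sqrt\epsilon\,M^{(i-1)p/2}}{\mu},\qquad w_i=\frac{4s_iM^{-i}}{\Lambda}.
$$

We have $w_{i+1}=\Lambda w_i$ and $\mu s_i\le1/(M\Lambda)$.

The cubes of generation $i$ are the closed cubes of side $M^{-i}$ in the regular subdivision of $[0,1]^k$. For such a cube $Q$, let $K(Q)$ be the number of cubes of generation $m$ in $Q$ that meet $\{f\ge\epsilon\}$. We show by downward induction on $i$ that, for a constant $c_0\in(0,1)$,

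$$
\mathcal P\big(Q\cap\{f\ge i\epsilon/m\},\,w_i\big)\ge c_0^{\,m-i}K(Q)^{p/2}.\tag{6}
$$

For $i=m$ this is trivial. Let $i<m$, $Q=x_Q+M^{-i}[0,1]^k$ and $s=s_i$.

*Rescaling.* For $x\in[0,1]^k$ write

$$\kappa M^{ip}f(x_Q+M^{-i}x)=P(x)+R(x),$$

where $P$ is the Taylor polynomial at $0$ of degree $q\ge2$. Choose the constant $\kappa\le1/2$ so small that, on $[0,1]^k$, $|R|\le1/4$ and the gradient and the Hessian of $R$ have norm at most $1$.

In the new coordinates the distances $w_{i+1}$ and $w_i$ become $4s$ and $4s/\Lambda$. The levels $(i+1)\epsilon/m$ and $i\epsilon/m$ become numbers $t',t\in[0,1/2]$ with

$$
t'-t=\kappa\mu^2M^ps^2/m\ge2\mu s^2.
$$

Put $\varphi=T_1P$. Since $|R|\le1/4$, the functions $P+R$ and $\varphi+R$ have the same superlevel sets at all levels in $[0,1/2]$.

*Classifying the subcubes.* Take the sets $B_j$ of Lemma 2 and set $B_0=\emptyset$. For each of the $M^k$ subcubes $Q'$ of the next generation, let $j(Q')$ be the largest $j\le k$ with $Q'\cap B_j=\emptyset$. If $j(Q')=j<k$, then $Q'$ meets $B_{j+1}$. So for each $j$ at most $cM^j$ subcubes have $j(Q')=j$, and

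$$
\sum_{Q'}M^{-j(Q')}\le c.\tag{7}
$$

*Producing new points.* By the induction hypothesis, $Q'$ contains at least $c_0^{m-i-1}K(Q')^{p/2}$ points $x$ that are $4s$-separated and satisfy $(\varphi+R)(x)\ge t'$. Each of them is $j(Q')$-regular. In its subspace $V$, a cubic lattice provides a symmetric set of at least $\Lambda^{j(Q')}/c$ vectors of norm at most $s$ that is $6s/\Lambda$-separated.

For each pair $\{u,-u\}$ in this set take $y_\pm$ from (5). Then $\|y_++y_--2x\|\le2\mu s^2$ and $\|y_\pm-x\|\le5s/4$. Taylor's formula gives $R(y_+)+R(y_-)\ge2R(x)-3\mu s^2$. Together with (5) this shows that one of the points $y_\pm$ satisfies

$$\varphi+R\ge t'-2\mu s^2\ge t.$$

We keep this point.

Kept points that come from the same $x$ have distance at least $6s/\Lambda-2\mu s^2\ge4s/\Lambda$. Kept points that come from two $4s$-separated points have distance at least $3s/2\ge4s/\Lambda$. Divide the subcubes into $2^k$ classes according to the parities of their indices. Different subcubes in one class have distance at least $1/M\ge4s$. Using the best class, we see that the left side of (6) is at least

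$$
\frac{c_0^{m-i-1}}{c}\sum_{Q'}M^{j(Q')(p/2-1)}K(Q')^{p/2}.
$$

Hölder's inequality gives

$$
K(Q)=\sum_{Q'}K(Q')\le\Big(\sum_{Q'}M^{j(Q')(p/2-1)}K(Q')^{p/2}\Big)^{2/p}\Big(\sum_{Q'}M^{-j(Q')}\Big)^{1-2/p}.
$$

In view of (7), this proves (6) for sufficiently small $c_0$.

Finally, $M^{-m}\le M\epsilon^{1/p}$ and $M^{-c}\sqrt\epsilon\le w_0\le\sqrt\epsilon$. Hence

$$
\mathcal P(\{f\ge\epsilon\},\epsilon^{1/p})\le M^cK([0,1]^k),\qquad
\mathcal P(\{f\ge0\},w_0)\le M^c\,\mathcal P(\{f\ge0\},\epsilon^{1/2}).
$$

The assertion follows from (6) with $i=0$, since $M^cc_0^{-m}\le e^{c\sqrt{\log(1/\epsilon)}}$. $\square$

**Lemma 4.** *Let $p\ge1$, $f\in\mathcal H_k(p,C)$, $0<\epsilon\le1$ and $\lambda_k\{f>0\}\le v$. Then*

$$
\mathcal P\big(\{f\ge\epsilon\},\epsilon^{1/p}\big)\le\zeta\cdot\max_{r=0,\dots,k}\ \epsilon^{-r/p}\min\big\{1,\,v\,\epsilon^{-(k-r)}\big\}^{\min\{1,2/p\}},
$$

*where $\zeta=c$ if $p\le2$, and $\zeta=e^{c\sqrt{\log(2/\epsilon)}}$ if $p>2$.*

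**Proof.** Let first $p\le2$ and put $h=\epsilon^{1/p}$. Given $x$ with $f(x)\ge\epsilon$, choose signs $\xi_i\in\{-1,1\}$ with $\xi_i\partial_if(x)\ge0$. For $p=1$ choose them arbitrarily. For a small constant $\kappa\le1/4$,

$$f(x_1+\xi_1t_1,\dots,x_k+\xi_kt_k)\ge\epsilon-c(\kappa h)^p\ge\epsilon/2$$

whenever $t\in[0,\kappa h]^k$ and the argument lies in $[0,1]^k$. If $x_i+\xi_i\kappa h\notin[0,1]$, fix $t_i$ such that the $i$-th coordinate is $0$ or $1$. Let the remaining $t_i$, say $r$ of them, vary freely.

This assigns to $x$ an $r$-dimensional cube of side $\kappa h$ in $F\cap\{f\ge\epsilon/2\}$, where $F$ is an $r$-dimensional face of $[0,1]^k$. The cubes assigned to $h$-separated points are disjoint.

Since $f$ is Lipschitz continuous, it stays positive when we start in $F\cap\{f\ge\epsilon/2\}$ and move each of the $k-r$ fixed coordinates inwards by at most $\epsilon/c$. Therefore

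$$\lambda_r(F\cap\{f\ge\epsilon/2\})\le\min\{1,cv\epsilon^{-(k-r)}\}.$$

Dividing by $(\kappa h)^r$ and summing over the $3^k$ faces proves the assertion.

For $p>2$ apply Lemma 3 to $f-\epsilon/2$ with $\epsilon/2$ in place of $\epsilon$. Then bound $\mathcal P(\{f\ge\epsilon/2\},(\epsilon/2)^{1/2})$ by the case $p=2$. $\square$

### 4.3 An approximation result for neural networks

A feedforward ReLU network is called *narrow* if its width is at most $c$. Values can be carried through layers by $x=\sigma(x)-\sigma(-x)$. So narrow networks can be composed, made deeper, and run in parallel in bounded number.

The next lemma adapts the construction of Vardi, Yehudai and Shamir (2022). We include the proof because we need the value zero away from the stored points.

**Lemma 5.** *Let $(u_1,y_1),\dots,(u_K,y_K)\in\{0,\dots,2^b-1\}^2$ with $u_1<\dots<u_K$. There is a narrow network of depth at most $cb\sqrt K$ that maps each $u_i$ to $y_i$ and every other integer to $0$.*

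**Proof.** Put $B=\lceil\sqrt K\rceil$. Split the list into at most $B$ consecutive blocks of $B$ pairs, filling up the last block with pairs $(0,0)$. Encode each block by the number in $[0,1)$ whose $S=2bB$ binary digits list its pairs.

For integers $u,a$ we have $\mathbb I_{\{u\ge a\}}=\sigma(u-a+1)-\sigma(u-a)$. By adding one multiple of such an indicator per layer, the network computes the code $w$ of the last block whose first key $u_i$ is at most the input $u$. If there is no such block, it takes the first block.

The leading digit of $w$ is

$$e=\sigma\big(2^S(w-\tfrac12)+1\big)-\sigma\big(2^S(w-\tfrac12)\big),$$

and the map $w\mapsto2w-e$ removes it. So $cS$ layers suffice to assemble the pairs $(u',y')$ of the block one after the other. For each pair we add $\sigma(y'-2^b|u-u'|)$ to the output. This term is $y'$ if $u=u'$ and $0$ for all other integers $u$. $\square$

**Lemma 6.** *Let $p\ge1$ and $\epsilon,\tau\in(0,1]$, and let $f\in\mathcal H_k(p,C)$ be $(p,C\tau^p)$-smooth. Put $h=\min\{1,\epsilon^{1/p}/\tau\}$ and $K=1+\mathcal P(\{f\ge\epsilon\},h)$. There is a narrow network of depth at most $c\sqrt K\log(2/\epsilon)$ that differs from $\sigma(f)$ by at most $c\epsilon$ on $[0,1]^k$.*

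**Proof.** Decrease $h$ by a factor of at most $2$ so that $1/h$ is an integer. Then $h\ge\epsilon/2$. The functions

$$\Psi_z(x)=\prod_{i=1}^k\sigma(1-|x_i/h-z_i|),\qquad z\in\{0,\dots,1/h\}^k,$$

form a partition of unity on $[0,1]^k$. Let $Z$ be the set of those $z$ for which $\Psi_z$ is nonzero somewhere on $\{f\ge\epsilon\}$. Then $|Z|\le cK$.

For $z\in Z$, expand the Taylor polynomial of $f$ at $hz$ in monomials and round its coefficients to multiples of $\epsilon$. The resulting polynomial $P_z$ has coefficients bounded by $c$, and $|P_z-f|\le c\epsilon$ wherever $\Psi_z\ne0$. For $z\notin Z$ put $P_z=0$.

Let $F=\sum_z\Psi_zP_z$ and $\chi=\sum_{z\in Z}\Psi_z$. Then $|F-\chi f|\le c\epsilon$, $0\le\chi\le1$, and $\chi=1$ on $\{f\ge\epsilon\}$. Hence $|\sigma(F)-\sigma(f)|\le c\epsilon$, and it remains to approximate $F$.

Split the sum defining $F$ into the $4^k$ residue classes $z\equiv e\pmod4$. For one class put $u_i=(x_i/h-e_i)/4$, and let $\Delta(u)$ be the distance from $u$ to $\mathbb Z$. Then

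$$\sum_{z\equiv e}\Psi_z(x)=\prod_{i=1}^k\sigma(1-4\Delta(u_i)).\tag{8}$$

If (8) is positive, only one $z$ contributes, and it is given by

$$z_i=e_i+4\big(u_i+\tfrac14-\Delta(u_i+\tfrac14)\big).$$

Repeated folding $u\mapsto|u-a|$ at integers $a$ computes $\Delta$ exactly on the relevant interval with depth $c\log(2/\epsilon)$.

We feed the key $\sum_iz_i(1+1/h)^{i-1}$ into networks from Lemma 5 that store the positive and negative parts of the coefficients of $P_z/\epsilon$. Keys and values have at most $c\log(2/\epsilon)$ binary digits. The resulting coefficients are clipped to $[-c,c]$. They are correct whenever (8) is positive, and otherwise they are multiplied by zero.

Thus $F$ is exactly a fixed polynomial in boundedly many bounded quantities, each computed by a narrow network of the stated depth. Products of bounded numbers can be computed with error $\epsilon$ by narrow networks of depth $c\log(2/\epsilon)$, see the construction in Propositions 2 and 3 of Yarotsky (2017). $\square$

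### 4.4 Proof of Theorem 1

A $[0,1]$-valued $(p,C)$-smooth function on $\mathbb R^k$ has all derivatives of order at most $q$ bounded by $c$, because its Taylor polynomial at any point is bounded on the unit ball around that point. So $g$ and the node functions are Lipschitz continuous, and the chain rule gives $f^{(a)}\in\mathcal H_D(p_1,c)$.

Put $\epsilon=\rho(n,\nu)\in[n^{-1/2},1]$ and define

$$
K_r(t)=t^{-r/p_1}\min\{1,(\nu t^{D-r})^{-\theta}\}\qquad(r=0,\dots,D).\tag{9}
$$

These functions are nonincreasing. For $r=1,\dots,4$, the number $\epsilon_r$ is the solution of $K_r(t)=nt^2$. Similarly, $\epsilon_*$ solves $\nu^{-d^*/D}t^{-d^*/p_2}=nt^2$. Since $K_0\le1$, we obtain

$$
\max\{1,K_0(\epsilon),\dots,K_4(\epsilon),\ \nu^{-d^*/D}\epsilon^{-d^*/p_2}\}\le n\epsilon^2.\tag{10}
$$

*In the first step* we show that only high scores matter. Put

$$v=\min\{1,4D\log(n)/\nu\},\qquad t_a=\min\{t\ge0:\lambda_D\{f^{(a)}>t\}\le v\}.$$

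Then $\lambda_D\{f^{(a)}>t_a\}\le v\le\lambda_D\{f^{(a)}\ge t_a\}$. We claim that

$$
\mathbf P\{m_a(\mathbf X)<t_a\}\le1/n.\tag{11}
$$

If $v=1$, then $t_a=0$ and the claim is trivial. Otherwise $\nu=\delta^Dd_1d_2$. Conditioning on one pixel after the other, Definition 2 shows that the conditional law of $\mathbf X_W$ given the pixels outside $W$ dominates $\delta^D\lambda_D$. The image contains at least $d_1d_2/(4D)$ disjoint windows. So the probability in (11) is at most $\exp(-\delta^Dv\,d_1d_2/(4D))=1/n$.

By Lipschitz continuity, $\{f^{(a)}>t_a\}$ contains a cube of side $(\max f^{(a)}-t_a)/c$. Hence

$$
m_a\le t_a+\tau,\qquad\text{where }\tau=\min\{1,cv^{1/D}\}.\tag{12}
$$

*In the second step* we construct narrow networks $\bar f^{(a)}$ of depth at most $\zeta_n^c\sqrt n\,\epsilon$ with

$$
|\bar f^{(a)}-\max\{f^{(a)},t_a\}|\le c\epsilon\quad\text{on }[0,1]^D.\tag{13}
$$

Suppose that $\nu\epsilon^{D-4}\le1$. Approximate each node function on $[0,1]^4$ by Lemma 6, clip the result to $[0,1]$, and compose these networks according to the hierarchy. The total error is at most $c\epsilon$, since the node functions are Lipschitz continuous. Then take the maximum with $t_a$. The depth is at most $c\epsilon^{-2/p_1}\log n$, and in this case $\epsilon^{-4/p_1}=K_4(\epsilon)\le n\epsilon^2$.

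Suppose that $\nu\epsilon^{D-4}>1$. For $r\ge4$ we then have

$$K_r(\epsilon)=(\nu\epsilon^D)^{-\theta}\epsilon^{r(\theta-1/p_1)}\le K_4(\epsilon),$$

because $\theta\ge1/p_1$. So (10) gives $K_r(\epsilon)\le n\epsilon^2$ for all $r\le D$. Lemma 4 with $k=D$ yields

$$\mathcal P\big(\{f^{(a)}-t_a\ge\epsilon\},\epsilon^{1/p_1}\big)\le\zeta_n^c\,n\epsilon^2.$$

Now (13) follows by applying Lemma 6 to $f^{(a)}-t_a$ and adding $t_a$.

*In the third step* we approximate $g$ on the range given by (11) and (12). The function

$$G(u)=g(t_1+\tau u_1,\dots,t_{d^*}+\tau u_{d^*})$$

is nonnegative and $(p_2,C\tau^{p_2})$-smooth. Lemma 6 applies to it with

$$K\le c(1+\tau\epsilon^{-1/p_2})^{d^*}\le\zeta_n^c\,n\epsilon^2,$$

where we used (10). We get a narrow network $\bar G$ of depth at most $\zeta_n^c\sqrt n\,\epsilon$ with $|\bar G-G|\le c\epsilon$ on $[0,1]^{d^*}$. Define $\bar g(y)=\bar G(u)$, where $u_a$ is $(y_a-t_a)/\tau$ clipped to $[0,1]$.

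Let $\bar\eta$ be the function (4) built from these networks. It belongs to $\mathcal F(L,c_2)$ if $c_1$ and $c_2$ are large, and it is bounded by $c$. Suppose that $m_a(\mathbf x)\ge t_a$ for all $a$. Then (13) gives $|\max_W\bar f^{(a)}(\mathbf x_W)-m_a(\mathbf x)|\le c\epsilon$, and by (12) the clipping does not increase this error. Since $g$ is Lipschitz continuous, $|\bar\eta(\mathbf x)-\eta(\mathbf x)|\le c\epsilon$. With (11) we obtain

$$\int|\bar\eta-\eta|^2d\mathbf P_{\mathbf X}\le c\epsilon^2+c/n\le c\epsilon^2.$$

Finally $L^2/n\le4\zeta_n^{2c_1}\epsilon^2$, so Lemma 1 and (1) complete the proof. $\square$

### 4.5 Proof of Theorem 2

We use Assouad's lemma in a form that requires neighbouring hypotheses to be close only on average.

**Lemma 7.** *Fix the distribution of $\mathbf X$, a set $Z$ with $K$ elements, disjoint sets of images $A_z$ $(z\in Z)$, and $\alpha>0$ with $200n\alpha^2\le K$. For $\omega\in\{0,1\}^Z$ let $\eta_\omega$ be an a posteriori probability with values in $[1/4,3/4]$. Let $\omega^z$ be $\omega$ with the entry $z$ set to $0$. Assume that for all $\omega$*

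*(i) $(2\omega_z-1)(\eta_\omega-1/2)\ge\alpha$ on $A_z$ for every $z$;*

*(ii) $\sum_{z}|\eta_\omega-\eta_{\omega^z}|^2\le9\alpha^2$ everywhere.*

*Then every classifier has, for some $\omega$, excess risk at least $\frac\alpha2K\min_z\mathbf P_{\mathbf X}(A_z)$.*

**Proof.** Consider the $K2^{K-1}$ pairs $(\omega,\omega^z)$ with $\omega_z=1$. Bernoulli distributions with parameters $a,b\in[1/4,3/4]$ have Kullback–Leibler divergence at most $\frac{16}3(a-b)^2$. By (ii), the divergence between the two laws of the sample is at most $96n\alpha^2/K$ on average over the pairs. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/2$.

By (i), the excess risk under $\omega$ is at least

$$2\alpha\sum_z\int_{A_z}\mathbf P_\omega\{f_n(\mathbf x)\ne\omega_z\}\,\mathbf P_{\mathbf X}(d\mathbf x).$$

For each pair and each $\mathbf x\in A_z$, the two error probabilities add up to at least one minus the total variation distance. Averaging over $\omega$ gives the assertion. $\square$

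**Proof of Theorem 2.** Put $\delta_0=\max\{\delta,(d_1d_2)^{-1/D}\}$. Let the pixels be independent, each uniform on $[0,1]$ with probability $\delta_0$ and equal to $2/3$ otherwise. This image has noise level at least $\delta$. The number $N$ of windows lies between $d_1d_2/D$ and $d_1d_2$. So for every Borel set $A\subseteq([0,1]\setminus\{2/3\})^D$,

$$
\frac\nu D\,\lambda_D(A)\le N\,\mathbf P\{\mathbf X_W\in A\}\le\nu\,\lambda_D(A).\tag{14}
$$

We use the following members of the model. Let $F=\sum_sG_s$, where $G_s$ depends only on the $s$-th $2\times2$ block of the window. Assume that on $[-1,2]^4$ each $G_s$ is $(p_1,c)$-smooth, with derivatives of orders $0,\dots,q$ bounded by $c$. Let $\chi$ be a smooth cutoff function that equals $1$ on $[0,1]^4$ and has support in $(-1,2)^4$. For a small constant $\kappa_1$, take the node functions

$$\tfrac12+\kappa\kappa_1^{1-l}\chi G_s\ \text{ at level }1,\qquad\tfrac12+\kappa_1\chi(u)\sum_{i=1}^4\big(u_i-\tfrac12\big)\ \text{ at higher levels}.$$

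They show that $\frac12+\kappa F$ is hierarchical of level $l$ for all sufficiently small $\kappa>0$. Choosing $g$ in the same way, as an increasing affine function of $m_1$ on $[0,1]$, we see that $\frac12+\kappa\max_WF(\mathbf x_W)$ satisfies Definition 1 b) for all sufficiently small $\kappa$.

Below, $\psi$ is a fixed infinitely differentiable function of the appropriate number of variables. It has values in $[0,1]$, equals $1$ for $\|u\|_\infty\le1/4$, and vanishes for $\|u\|_\infty\ge1/2$.

*In the first step* we obtain the term $n^{-1/2}$. Apply Lemma 7 with $K=1$, the set of all images, and the constant functions $\frac12\pm\alpha$, where $\alpha=(200n)^{-1/2}$. When treating another term $\epsilon$ of (2), we may therefore assume that $n\epsilon^2$ exceeds any given constant.

*In the second step* we obtain $\epsilon=\epsilon_r$ for $r\in\{1,\dots,4\}$. Write $p=p_1$ and $h=\epsilon^{1/p}$. We place peaks of width $w$ and spacing $H$ in a layer of thickness $b$ along an $r$-dimensional face of $[0,1]^D$, where

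$$
(H,b)=\begin{cases}\big(h(\nu\epsilon^{D-r})^{\theta/r},\ \epsilon\big)&\text{if }\nu\epsilon^{D-r}\ge1,\\[2pt]\big(h,\ \nu^{-1/(D-r)}\big)&\text{otherwise,}\end{cases}
\qquad w=H(h/H)^{1/\theta}.
$$

The second case occurs only if $r<D$. In both cases $H\ge h$ and $\epsilon\le b\le1$, and (9) gives

$$
H^{-r}=K_r(\epsilon)=n\epsilon^2,\qquad\nu\,w^rb^{D-r}=H^r,\qquad w=\min\{h,(\epsilon H^{2-p})^{1/2}\}.\tag{15}
$$

In particular, we may assume $H\le1/16$.

To control overlapping windows, we use the following coordinates within a window:

$$y_{1,1}=x_{1,1}-\tfrac13,\qquad y_{1,j}=1-x_{1,j}\ \ (j\ge2),\qquad y_{i,j}=x_{i,j}\ \ (i\ge2).$$

Call a window *marked* if all these coordinates lie in $[0,1/4]$. Its three kinds of pixels then lie in the disjoint ranges $[1/3,7/12]$, $[3/4,1]$ and $[0,1/4]$, none of which contains $2/3$.

Two distinct marked windows cannot overlap. To see this, order two overlapping windows so that the second is the first shifted by $(s,t)$, with either $s,t\ge0$ or $s>0>t$. In the first case, pixel $(1,1)$ of the second window is a pixel of another kind in the first. In the second case, pixel $(1+s,1)$ of the first window is pixel $(1,1-t)$ of the second.

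Enumerate the coordinates as $y_1,\dots,y_D$, beginning with $y_{1,1}$ and the other three coordinates of its $2\times2$ block. Then $y_i\ge0$ for $i\ge2$. Put $y'=(y_1,\dots,y_r)$ and $Z=H\mathbb Z^r\cap[H,1/8]^r$. The size $K$ of $Z$ satisfies $(16H)^{-r}\le K\le(8H)^{-r}$. Define

$$
F_\omega=3\epsilon\sum_{z\in Z}\omega_z\,\psi\Big(\frac{y'-z}h\Big)-H^p\sum_{i\le r}\sin^2\Big(\frac{\pi y_i}H\Big)-\frac{12\epsilon}b\sum_{i>r}y_i
$$

and

$$\eta_\omega(\mathbf x)=\tfrac12+\kappa\big(\max_WF_\omega(\mathbf x_W)-\epsilon\big).$$

The bumps do not overlap, $\epsilon=h^p$, $h\le H\le1$ and $\epsilon\le b$. So $F_\omega-\epsilon$ is a sum of block functions as described above. For a small constant $\kappa$, the function $\eta_\omega$ therefore belongs to the model and has values in $[1/4,3/4]$. By (15), $\alpha=\kappa\epsilon$ satisfies $200n\alpha^2\le K$ if $\kappa$ is small enough.

Consider the sets

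$$
\begin{aligned}
U_z&=\{\|y'-z\|_\infty<\min\{w,h/2\},\ \ 0\le y_i\le b/4\ \ (i>r)\},\\
U_z'&=\{\|y'-z\|_\infty\le w/10,\ \ 0\le y_i\le b/(24D)\ \ (i>r)\}\subseteq U_z.
\end{aligned}
$$

The $U_z$ are disjoint and consist of marked windows. Let $U$ be their union. From (15) and $2|t|\le|\sin\pi t|\le\pi|t|$ for $|t|\le1/2$, we get two properties:

- If $F_\omega(y)>0$, then $y\in U_z$ for some $z$ with $\omega_z=1$.
- If $\omega_z=1$, then $F_\omega\ge3\epsilon-4\pi^2\epsilon/100-\epsilon/2\ge2\epsilon$ on $U_z'$.

Let $A_z$ be the set of images that have one window in $U_z'$ and no other window in $U$. These sets are disjoint, and the two properties give condition (i).

For condition (ii), fix $\mathbf x$ and a window that maximizes $F_\omega$. At most one bump is nonzero at this window. Removing any other bump leaves the maximum unchanged, and removing this one changes it by at most $3\epsilon$.

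It remains to bound $\mathbf P_{\mathbf X}(A_z)$. Condition on $\mathbf X_W\in U_z'$. The other windows that overlap $W$ are not marked, so they are not in $U$. The remaining windows are independent of $\mathbf X_W$. By (14) and (15), the probability that one of them lies in $U$ is at most

$$\nu K(2w)^rb^{D-r}\le4^{-r}\le1/4.$$

Summing over $W$ and using (14) again,

$$\mathbf P_{\mathbf X}(A_z)\ge\frac{3\nu}{4D}\,\lambda_D(U_z')\ge\frac{H^r}c\ge\frac1{cK}.$$

Lemma 7 now gives the lower bound $\epsilon_r/c$.

*In the third step* we obtain $\epsilon=\epsilon_*$. Here windows are described by their original grey values. For $a=1,\dots,d^*$ define vectors in $\mathbb R^D$ by

$$w_a=(a,1/a,1,\dots,1),\qquad u_a=(1/a,a,1,\dots,1),$$

and put $S_a(\mathbf x)=\min_W\langle w_a,\mathbf x_W\rangle$. For a small constant $\kappa_2$, the function $m_a=\frac12-\kappa_2S_a$ is the maximum over all windows of a hierarchical function. We show that $S=(S_1,\dots,S_{d^*})$ is spread over a cube with side of order $\nu^{-1/D}$.

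We have $\langle w_a,u_a\rangle=D<\langle w_a,u_{a'}\rangle$ for $a\ne a'$. So for a small constant $\beta$, the cubes $V_a=u_a+[-\beta,\beta]^D$ are disjoint, lie in $[0,\infty)^D$, and satisfy

$$\langle w_a,y\rangle<\min\{D+1,\langle w_a,\tilde y\rangle\}\qquad(y\in V_a,\ \tilde y\in V_{a'},\ a'\ne a).$$

For $d^*=1$ we require only $\langle w_1,y\rangle<D+1$ on $V_1$. Put $R=d^*(D+1)$. Every nonnegative $y\notin[0,R]^D$ has $\langle w_a,y\rangle>D+1$ for all $a$. Let $\tau=\kappa_3\nu^{-1/D}$ with a small constant $\kappa_3$.

Since $N\ge32Dd^*$, there are at least $(N-16Dd^*)^{d^*}\ge(N/2)^{d^*}$ tuples of windows $(W_1,\dots,W_{d^*})$ such that no window meets two of the $W_a$. For each tuple, consider the event that $\mathbf X_{W_a}\in\tau V_a$ for all $a$ and no other window lies in $[0,R\tau]^D$. These events are disjoint, and on each of them $S_a=\langle w_a,\mathbf X_{W_a}\rangle$ for all $a$.

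At most $4Dd^*$ other windows meet some $W_a$, and each of them has a pixel outside all the $W_a$. Given the values $\mathbf X_{W_a}$, the probability that another window lies in $[0,R\tau]^D$ is therefore at most

$$4Dd^*R\tau+\nu(R\tau)^D\le1/2,$$

provided that $\kappa_3$ is small.

The last entry of $w_a$ is $1$. Hence the image of Lebesgue measure on $\tau V_a$ under $\langle w_a,\cdot\rangle$ has density at least $\tau^{D-1}/c$ on $\tau[D-\beta/2,D+\beta/2]$. For Borel subsets $E$ of $Q=\tau[D-\beta/2,D+\beta/2]^{d^*}$ we conclude from (14) that

$$
\mathbf P\{S(\mathbf X)\in E\}\ge\frac{(\nu\tau^{D-1})^{d^*}}c\,\lambda_{d^*}(E)\ge\frac{\lambda_{d^*}(E)}{c\,\tau^{d^*}}.\tag{16}
$$

Put $h=\epsilon^{1/p_2}$. Then $(\tau/h)^{d^*}=\kappa_3^{d^*}n\epsilon^2$, which we may assume to be large. So $Q$ contains $K\ge n\epsilon^2/c$ disjoint open cubes of side $h$. Let $Z$ be the set of their centres, and define

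$$
\eta_\omega=\frac12+\kappa\epsilon\Big(3\sum_{z\in Z}\omega_z\,\psi\Big(\frac{S-z}h\Big)-1\Big),\qquad A_z=\{\|S-z\|_\infty\le h/4\}.
$$

For a small constant $\kappa$, this is a $(p_2,C)$-smooth function of $(m_1,\dots,m_{d^*})$ with values in $[1/4,3/4]$. Since the bumps do not overlap, the assumptions of Lemma 7 hold with $\alpha=\kappa\epsilon$. By (16), $\mathbf P_{\mathbf X}(A_z)\ge1/(cK)$. This gives the lower bound $\epsilon_*/c$.

The three steps cover all terms of (2). $\square$

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 2159–2173.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

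Kohler, M., Krzyżak, A. and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.

Kohler, M. and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss. arXiv:2011.13602.

Kohler, M. and Walter, B. (2022). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. Preprint, TU Darmstadt.

Langer, S. and Schmidt-Hieber, J. (2022). A statistical analysis of an image classification problem. arXiv:2206.02151.

Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research* 21.

Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research* 13.

Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *International Conference on Learning Representations*.

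Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. Preprint.

Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
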